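# Near-Minimax Recovery of a Faint Effect and Its Direction in a Gaussian Spatially Varying Coefficient Model with a Jump Surface

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small a covariate effect can be if its coefficient image is still to be recovered from $n$ three-dimensional images of $N$ voxels. The coefficient image takes two values, separated by the graph of an unknown Hölder function of order $\gamma\in[1,2]$. Voxels record local averages, and the noise is Gaussian. It consists of measurement error and a subject effect whose covariance is comparable to a Matérn covariance of smoothness $\nu\ge1/2$. Up to a factor of order $\sqrt{\log N}$ on either side, the smallest jump for which the image can be estimated with vanishing relative error, apart from an additive constant, is
$$\Delta_*\asymp n^{-1/2}N^{-\frac12+\frac{1+\kappa}{4\nu+6}},$$
where $\kappa=8/\{\gamma(8-3\gamma)\}$ for $\gamma<4/3$ and $\kappa=2/\gamma$ otherwise. For $\gamma<4/3$, which includes Lipschitz edges, the obstacle is the direction of the effect. Over a polynomial range of jump sizes, the surface and the absolute size of the jump are consistently estimable, while no method beats a coin toss, in the worst case, at telling which side is higher. A third-moment statistic attains the threshold. The lower bound uses a cluster expansion to compare two mixtures that are both far from pure noise.

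*Key Words:* Cluster expansion; Jumping surface model; Minimax lower bound; Sign error; Spatial correlation; Varying coefficient model.

## 1 Introduction

The aim of this paper is to find the weakest effect that can be recovered when jumps and spatial correlation are used together. The spatially varying coefficient model (SVCM) of Zhu, Fan and Kong (2014) contains both features: its coefficient images jump across unknown surfaces, whereas its subject effects have a smooth covariance. For piecewise constant images, those authors proved voxelwise asymptotic normality of an adaptive smoother when all jumps are of larger order than $\sqrt{\log N/n}$. Such jumps are visible at a single voxel. The main purpose of spatial modeling, however, is to recover effects that are not.

Faint effects raise two challenges. The first is to find the edge. Regional averages carry subject noise of order $n^{-1/2}$, so a smaller effect shows only at high spatial frequencies, in a thin layer around an unknown surface. The second is to find the direction of the effect, for instance whether a disorder raises or lowers tissue volume relative to the adjacent region. Once low frequencies are lost, an upward step and a downward step leave oscillating traces with the same power spectrum.

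Two lines of work address the first challenge. One estimates images and their edges. It includes adaptive smoothing (Polzehl and Spokoiny, 2006; Li et al., 2011), penalized and spline regression for image responses (Chen et al., 2016; Yu et al., 2021), and jump regression (Qiu, 2005). Minimax rates for the position of an edge in independent noise are given by Korostelev and Tsybakov (1993), Mammen and Tsybakov (1995), Henneuse (2024), and Kim and Ohn (2026).

The other line tests for a faint geometric object against pure noise. Ofir et al. (2017) study faint edges. Arias-Castro et al. (2008) and Arias-Castro, Candès and Durand (2011) obtain lower bounds for curves from unpredictable random paths, and the latter paper leaves the extension to surfaces open. Chatterjee and Zeitouni (2018) detect faint paths with iterated quadratic forms.

To our knowledge, none of these results addresses the second challenge. The usual lower bound shows that a mixture of alternatives is close to pure noise (Ingster and Suslina, 2003), and it says nothing once the edge is detectable. Our contributions, under the assumptions of Section 4, are as follows.

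- We determine the recovery threshold for the coefficient image up to logarithmic factors. It is smaller than $n^{-1/2}$ by a power of $N$. For $\gamma<4/3$ it has a new exponent, which is $\kappa=8/5$ for Lipschitz edges.
- For $\gamma<4/3$ we exhibit a range of jump sizes in which the image is recoverable up to sign and the sign is not.
- We construct an estimator that finds the surface from second moments and the sign from third moments. It does not estimate the covariance.
- We prove an inequality (Lemma 4) that bounds the Hellinger distance between a finitely dependent signal and its negative, observed in Gaussian noise, by local quantities.

Section 2 gives the model, the estimator and the theorems. Section 3 is a discussion, and Section 4 lists the assumptions. All proofs are in the supplement that follows.

## 2 Spatially Varying Coefficient Model with a Faint Jump

### 2.1 Model Setup

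Write points of $\mathcal D=[0,1]^3$ as $(u,t)$ with $u\in[0,1]^2$. Divide $\mathcal D$ into $N$ congruent cubic voxels, and let $\Pi$ replace a function by its average on each voxel. We observe
$$y_i=\Pi(\mathbf x_i^T\boldsymbol\beta+\eta_i)+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
Here $\boldsymbol\beta=(\beta_1,\dots,\beta_p)^T$ contains the coefficient images, $\eta_i$ is a subject effect, and $\epsilon_i$ is measurement error, constant on each voxel. The image of interest is
$$\beta_1=\mu_0+\Delta\theta_g,\qquad \theta_g(u,t)=\mathbf 1\{t>g(u)\}. \tag{2}$$
The level $\mu_0$, the signed jump $\Delta\neq0$ and the surface $g$ are unknown. The surface belongs to the Hölder class $\mathcal G_\gamma$ of Assumption C4. This is the boundary fragment model of Korostelev and Tsybakov (1993). The other coefficient images are arbitrary.

A constant added to $\beta_1$ cannot be separated from the subject effects below the order $n^{-1/2}$. We therefore put $\|f\|_\circ=\min_{c\in\mathbb R}\|f-c\|_{L^2(\mathcal D)}$ and use the relative error
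$$\operatorname{Err}(\hat\beta_1)=\|\hat\beta_1-\beta_1\|_\circ/\|\beta_1\|_\circ .$$

Let $h$ be the smallest multiple of the voxel side that is at least $N^{-1/(2\nu+3)}$. Subject effects dominate the noise at scales above $h$, and measurement error dominates below. Define
$$\mathcal E=nNh\Delta^2,\qquad \kappa=\begin{cases}\dfrac{8}{\gamma(8-3\gamma)},&1\le\gamma<4/3,\\[2mm] 2/\gamma,&4/3\le\gamma\le2,\end{cases}\qquad \Delta_*=(nN)^{-1/2}h^{-(1+\kappa)/2}.$$
The quantity $\mathcal E$ is the squared signal-to-noise ratio of a layer of thickness $h$ around the surface. The equation $|\Delta|=\Delta_*$ is equivalent to $\mathcal E=h^{-\kappa}$.

### 2.2 Three-stage Estimation Procedure

The procedure uses a small constant $\varepsilon$ and large constants $A_0,A_1$, all fixed in the proofs. Let $r$ be the largest power of $1/2$ with $r^\gamma\le\varepsilon h$. Let $\rho\ge r$ be another power of $1/2$, and put
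$$m=(\rho/r)^\gamma,\qquad \delta=mh.$$
Partition $[0,1]^2$ into *cells* $Q$ of side $\rho$ and into *squares* $q$ of side $r$, with centers $u_Q$ and $u_q$. Unless stated otherwise,
$$\rho/r\asymp h^{-\kappa/2}\ \text{ if }\gamma<4/3,\qquad \rho=r\ \text{ if }\gamma\ge4/3. \tag{3}$$

#### 2.2.1 Stage (I): local contrasts

Split the subjects into five groups, and let $\hat\beta^{(l)}$ be the voxelwise least squares estimate of $\beta_1$ from group $l$.

Take a smooth even probability density $K_0$ supported in $(-1,1)$ whose Fourier transform is nonnegative. Put $\varpi(x)=4K_0(2x_1)K_0(2x_2)$. With $\mathsf Df(t)=2f(t)-f(t-1)-f(t+1)$ and $k_0=\lceil\nu+1\rceil$, set $K=\mathsf D^{k_0}K_0$. Then $\hat K\ge0$ and $\hat\varpi\ge0$.

An index $\lambda=(q,\alpha,v)$ specifies a plane over $q$ with height $\alpha\in\mathbb R$ and slope $v\in\mathbb R^2$. The contrast across this plane is
$$Z^{(l)}_\lambda=\sqrt{nN}\,\langle\hat\beta^{(l)},\phi_\lambda\rangle,\qquad \phi_\lambda(u,t)=-\frac1{\sqrt{hr^2}}\,\varpi\Big(\frac{u-u_q}r\Big)K'\Big(\frac{t-\alpha-v\cdot(u-u_q)}h\Big).$$
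Integration with respect to $d\lambda$ means summing over $q$ and integrating with respect to $r^2h^{-3}d\alpha\,dv$.

#### 2.2.2 Stage (II): the surface

For an affine function $\pi$ and $A\ge1$, let
$$\Lambda_A(Q,\pi)=\{\lambda:\ q\subset Q,\ |v-\nabla\pi|\le A\delta/\rho,\ |\alpha-\pi(u_q)|\le A_0A\delta\}.$$
For fixed $A$, this set has measure of order $m^3$. The candidates for $Q$ are the $\pi$ with
$$\pi(u_Q)\in\tfrac{\delta}{20}\mathbb Z\cap[1/5,4/5],\qquad \nabla\pi\in\tfrac{\delta}{20\rho}\mathbb Z^2,\qquad |\nabla\pi|\le M,$$
where $M$ is the constant of Section 4. Let $\hat\pi_Q$ be a candidate that maximizes
$$T_2(Q,\pi)=\int_{\Lambda_1(Q,\pi)}Z^{(1)}_\lambda Z^{(2)}_\lambda\,d\lambda,$$
and set $\hat g=\hat\pi_Q$ on $Q$.

#### 2.2.3 Stage (III): the sign and the size

The direction of the effect is estimated by the sign of
$$T_3=\sum_Q\int_{\Lambda_{A_1}(Q,\hat\pi_Q)}Z^{(3)}_\lambda Z^{(4)}_\lambda Z^{(5)}_\lambda\,d\lambda .$$

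For the size, form contrasts $\tilde Z^{(l)}$ as in Stage (I), but on squares $q'\subset Q$ of dyadic side $r'\asymp\rho/(m\log N)$ and with the single slope $v=\nabla\hat\pi_Q$. Put
$$\hat{\mathcal E}=\|K\|_2^{-2}\sum_{q'}\int_{|\alpha-\hat g(u_{q'})|\le A_0A_1\delta}\tilde Z^{(3)}\tilde Z^{(4)}\,\frac{d\alpha}h .$$
The final estimates are
$$\hat\Delta=\operatorname{sgn}(T_3)\{|\hat{\mathcal E}|/(nNh)\}^{1/2},\qquad \hat\beta_1=\hat\Delta\,\theta_{\hat g}.$$

### 2.3 Theoretical Results

Limits are taken as $N\to\infty$, and $n$ may be fixed or may vary with $N$. Constants depend only on $\gamma$, $\nu$ and $M$.

**Theorem 1.** *Under (C1)–(C4), there is a constant $C$ such that*
$$\|\hat g-g\|_\infty\to0,\qquad \hat\Delta/\Delta\to1,\qquad \operatorname{Err}(\hat\beta_1)\to0$$
*in probability, uniformly over all models with $|\Delta|\ge C\Delta_*\sqrt{\log N}$.*

*Remark 1.* For $\gamma<4/3$, the exponent balances two requirements. Stage (II) confines the surface to a slab of thickness $\delta$ once $\mathcal E\rho^2$ exceeds $m^{3/2}$ by a logarithmic factor. Stage (III) then finds the sign once $\mathcal E\gg(\rho/r)^2$. A thicker slab is easier to find but dilutes the third moment, and (3) equates the two costs. The slab is polynomially thicker than the contrasts, so the procedure never learns which individual contrasts contain the edge. Third moments play a related role in multi-reference alignment, where they restore phases missing from the power spectrum (Perry et al., 2019).

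Our main result is that no method can improve the exponent.

**Theorem 2.** *Under (C1)–(C4), there is a constant $c>0$ with the following property. If $0<\Delta_0\le c\Delta_*/\sqrt{\log N}$, then all estimators $\tilde s$ and $\tilde\beta_1$ satisfy*
$$\inf_{g\in\mathcal G_\gamma,\ \Delta=\pm\Delta_0}P(\tilde s=\operatorname{sgn}\Delta)\le\tfrac12+o(1),\qquad \inf_{g\in\mathcal G_\gamma,\ \Delta=\pm\Delta_0}P\{\operatorname{Err}(\tilde\beta_1)\le\tfrac12\}\le\tfrac12+o(1).$$
*This holds even if $\Delta_0$, $\mu_0$, the other coefficient images and the noise covariance are known.*

For $\gamma\ge4/3$, the exponent $2/\gamma$ is the usual entropy exponent of $\mathcal G_\gamma$. For $\gamma<4/3$ we have $3/2<\kappa<2/\gamma$, and the sign is the last feature of the image to become estimable.

**Theorem 3.** *Assume (C1)–(C4), $\gamma<4/3$, and*
$$(nN)^{-1/2}h^{-5/4}\log N\le\Delta_0\le c\Delta_*/\sqrt{\log N}.$$
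*Choose $\rho$ so that $\delta\asymp1/\log N$. Then $\|\hat g-g\|_\infty\to0$ and $|\hat\Delta|/\Delta_0\to1$ in probability, uniformly over $g\in\mathcal G_\gamma$ and $\Delta=\pm\Delta_0$. Nevertheless, every estimator of the sign has worst-case error probability at least $1/2-o(1)$.*

*Remark 2.* For Lipschitz edges and $\nu=3/2$, we have $\Delta_*\asymp n^{-1/2}N^{-17/60}$. Apart from logarithms, the range in Theorem 3 begins at $n^{-1/2}N^{-7/24}$. The gain over $n^{-1/2}$ is a substantial power of $N$. The gap between the two thresholds is a small power, and we make no claim about its size at current image resolutions.

## 3 Discussion

In model (1)–(2), a sharp edge allows an effect far below $n^{-1/2}$ to be recovered. If the edge may be rough, an accurate map of it need not reveal whether the effect is an increase or a decrease.

Several questions remain open. The thresholds in Theorems 1 and 2 differ by a factor of order $\log N$. The estimator uses $\gamma$, $\nu$ and $M$, and we have not studied adaptation to them. Theorem 1 treats a single edge between two constant levels, whereas Theorem 2 applies automatically to every larger class of coefficient images. Blurred edges, registration errors and non-Gaussian noise are not covered.

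## 4 Technical Conditions

Fix $M\ge1$, $\nu\ge1/2$ and $\gamma\in[1,2]$.

*Assumption C1.* The covariates are nonrandom. For each of the five groups $I_l$, the eigenvalues of $n^{-1}\sum_{i\in I_l}\mathbf x_i\mathbf x_i^T$ lie in $[1/M,M]$.

*Assumption C2.* The measurement errors are centered Gaussian and independent across subjects and voxels. Their variances depend only on the voxel and lie in $[1/M,M]$.

*Assumption C3.* The $\eta_i$ are independent copies of a centered Gaussian field, independent of the errors. For every $\phi\in L^2(\mathcal D)$, extended by zero, $\operatorname{Var}\langle\eta_i,\phi\rangle$ is within a factor $M$ of
$$\int_{\mathbb R^3}|\hat\phi(\omega)|^2(1+|\omega|^2)^{-\nu-3/2}\,d\omega .$$

*Assumption C4.* All coefficient images are square integrable, and (2) holds with $g\in\mathcal G_\gamma$. This class consists of the $M$-Lipschitz functions $g:[0,1]^2\to[1/4,3/4]$ which, if $\gamma>1$, also satisfy $|\nabla g(u)-\nabla g(u')|\le M|u-u'|^{\gamma-1}$.

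*Remark 3.* Assumption C3 holds for Matérn fields, but it does not require stationarity.

## Supplement: Proofs

Throughout, $N$ is large, and $c,C$ may change from line to line.

### A. Upper bounds

Write $Z^{(l)}_\lambda=\tau\mu_\lambda+e^{(l)}_\lambda$, where
$$\tau=\sqrt{nNhr^2}\,\Delta,\qquad \mu_\lambda=(hr^2)^{-1/2}\langle\Pi\theta_g,\phi_\lambda\rangle .$$
Thus $\tau^2=\mathcal Er^2$, and the $e^{(l)}$ are independent centered Gaussian processes. When $\delta\to0$, every $\phi_\lambda$ used by the procedure is supported in $\mathcal D$. To define $\mu_\lambda$ for other $\lambda$, extend the voxel grid and $\theta_g$ vertically.

**Lemma 1.** *On the indices with $\phi_\lambda$ supported in $\mathcal D$, the covariance kernel $R_l$ of $e^{(l)}$ is bounded by $C$, has operator norm at most $C$ on $L^2(d\lambda)$, and satisfies $\int R_l(\lambda,\lambda')^2d\lambda'\le C$.*

*Proof.* Define $\phi^0_\lambda$ like $\phi_\lambda$, with $K_0$ in place of $K$. Then $\phi_\lambda=\mathsf D_h^{k_0}\phi^0_\lambda$, where $\mathsf D_h$ is the vertical second difference with step $h$.

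Apply Plancherel's identity first in $\alpha$ and then in $v$, as for ridgelets (Candès, 1999). With $\hat f(u,\xi)$ the Fourier transform in $t$, this gives
$$\int\langle f,\phi^0_\lambda\rangle^2d\lambda=2\pi\sum_q\iint\varpi\Big(\frac{u-u_q}r\Big)^2\hat K_0(h\xi)^2|\hat f(u,\xi)|^2\,d\xi\,du\le C\|f\|_2^2. \tag{4}$$
By duality, $\psi=\int a(\lambda)\phi^0_\lambda\,d\lambda$ satisfies $\|\psi\|_2\le C\|a\|_2$.

The operator $\Pi$ commutes with $\mathsf D_h$. The symbol of $\mathsf D_h$ is at most $\min(4,h^2\xi^2)$, and
$$\min(4,h^2\xi^2)^{2k_0}(1+\xi^2)^{-\nu-3/2}\le Ch^{2\nu+3}\le C/N .$$
Hence (C2) and (C3) give $\operatorname{Var}\langle\Pi\eta_i+\epsilon_i,\mathsf D_h^{k_0}\psi\rangle\le C\|\psi\|_2^2/N$. Together with (C1), this proves the operator bound.

Taking $\psi=\phi^0_\lambda$ bounds the kernel. The last claim follows by duality from $\operatorname{Cov}(e_\lambda,\int ae)\le C\|a\|_2$. ∎

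Let $\ell_q$ and $\ell_Q$ be the tangent planes of $g$ at $u_q$ and $u_Q$. If $\gamma=1$, take the constants $g(u_q)$ and $g(u_Q)$ instead. Require $M\varepsilon\le1/4$. For $q\subset Q$ we then have
$$\sup_q|g-\ell_q|\le M\varepsilon h,\qquad \sup_Q|g-\ell_Q|\le\delta/4,\qquad |\nabla\ell_q-\nabla\ell_Q|\le\delta/(4\rho).$$
Call $\pi$ *$A$-close* if $|(\pi-\ell_Q)(u_Q)|+\rho|\nabla(\pi-\ell_Q)|\le A\delta/4$. In each cell, some candidate is 1-close.

**Lemma 2.** *For suitable $\varepsilon$ and $A_0$, the following hold for all $A\ge1$, with constants not depending on $A$.*

*(i) $|\mu_\lambda|\le C$, and the integral of $\mu^2$ over the indices of any one square is at most $C$.*

*(ii) If $\pi$ is $A$-close, the integrals of $\mu^2$ and $\mu^3$ over $\Lambda_A(Q,\pi)$ are at least $c\rho^2/r^2$.*

*(iii) If $\pi$ is not $A$-close, then $\int_{\Lambda_1(Q,\pi)}\mu^2\,d\lambda\le C\rho^2/(Ar^2)$.*

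*Proof.* (i) We have $\langle\Pi\theta_g,\phi_\lambda\rangle=\langle f,\phi^0_\lambda\rangle$ with $f=\mathsf D_h^{k_0}\Pi\theta_g$. This function is bounded and vanishes when $|t-g(u)|>Ch$. So $\mu$ is bounded, and (4) applied to the part of $f$ over $q$ gives the second claim.

(ii) Fix $q$ and use the coordinates $y=\{\alpha-g(u_q)\}/h$ and $z=r(v-\nabla\ell_q)/h$, in which $d\lambda=dy\,dz$. Over $q$, the function $\Pi\theta_g$ equals $\theta_{\ell_q}$ except where $|t-\ell_q|\le C\varepsilon h$. Therefore
$$|\mu-\mu^0|\le C\varepsilon,\qquad \mu^0(y,z)=\int\varpi(x)K(y+z\cdot x)\,dx .$$
The column over $u_q+rx$ contributes to $\mu$ only if $|y+z\cdot x|\le C$. Hence $|\mu|\le C/(1+|z|)$, and both $\mu$ and $\mu^0$ vanish for $|y|>C(1+|z|)$.

The Fourier transform of $\mu^0(\cdot,z)$ is $\hat K(\xi)\hat\varpi(\xi z)\ge0$. Consequently $\int(\mu^0)^3dy\ge0$ for every $z$. This integral is continuous in $z$, and it is positive at $z=0$ because $\hat K>0$ almost everywhere.

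Let $\mathcal Z$ be any measurable set containing $\{|z|\le1/2\}$. Splitting at $|z|=z_0\ge1$ and using (i) on the outer part, we obtain
$$\int_{\mathcal Z}\int\mu^3\,dy\,dz\ge2c-C\varepsilon z_0^3-C/z_0 .$$
Choose $z_0$ large and then $\varepsilon$ small, so that the right side is at least $c$. The corresponding bound for $\mu^2$ follows from the region $|z|\le1/2$ alone.

If $\pi$ is $A$-close, the slopes in $\Lambda_A(Q,\pi)$ cover $\{|z|\le1/2\}$, because $r\delta/(h\rho)=m^{1-1/\gamma}\ge1$. They also satisfy $|z|\le2Am$. For large $A_0$, the range of $\alpha$ therefore covers the whole support of $\mu(\cdot,z)$. Summing over the $\rho^2/r^2$ squares of $Q$ proves (ii).

(iii) The functions $\phi^0_\lambda$ concerned are supported in $\{u\in Q,\ |t-\pi(u)|\le C\delta\}$. Applying (4) to the restriction of $f$ to this set bounds the integral by
$$Cr^{-2}\operatorname{area}\{u\in Q:|\pi-\ell_Q|\le C\delta\}.$$
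By (i), we may assume that $A$ is large. If the last set is nonempty, then $\rho|\nabla(\pi-\ell_Q)|\ge A\delta/16$, so its area is at most $C\rho^2/A$. ∎

**Proposition 1.** *Suppose that $\delta\to0$ and $\mathcal E\rho^2\ge C_1m^{3/2}\log N$ for a large constant $C_1$. Then $\|\hat g-g\|_\infty\le C\delta$ with probability tending to one, and $\hat{\mathcal E}/\mathcal E\to1$ in probability. If also $\mathcal Er^2/\rho^2\to\infty$, then $P(\operatorname{sgn}T_3=\operatorname{sgn}\Delta)\to1$.*

*Proof.* *The surface.* On $\Lambda_1(Q,\pi)$, the noise covariances have norm at most $C$ and trace at most $Cm^3$. Conditioning on $e^{(2)}$ gives $E\exp(s\int e^{(1)}e^{(2)})\le\exp(Cs^2m^3)$ for $|s|\le c$. The part of $T_2$ that is linear in the noise is Gaussian with variance at most $C\,ET_2$. Thus, with probability at least $1-4e^{-x}$,
$$|T_2-ET_2|\le\tfrac12ET_2+C(\sqrt{m^3x}+x).$$
There are at most $N^C$ pairs $(Q,\pi)$, so we may take $x=C\log N$ simultaneously for all of them.

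Fix $A_1$ large and then $C_1$ large. By Lemma 2, a 1-close candidate then beats every candidate that is not $A_1$-close. Hence every $\hat\pi_Q$ is $A_1$-close, which proves the first claim. From now on we condition on groups 1 and 2, on this event.

*The size.* On $Q$, the function $g-\hat\pi_Q$ has Lipschitz constant at most $C\delta/\rho$. It therefore varies by at most $Ch/\log N$ on each $q'$. As in Lemma 2, the normalized mean of $\tilde Z^{(l)}$ is $K(y)+o(1)$, and it vanishes for $|y|>C$. So $E\hat{\mathcal E}=\{1+o(1)\}\mathcal E$.

Each point lies in the supports of a set of these test functions of bounded $d\alpha/h$-measure. The Cauchy–Schwarz inequality thus gives the bound in (4), and Lemma 1 holds for this family too. Its index set has measure $O(m^3\rho^{-2}\log^2N)$. Hence
$$\operatorname{Var}(\hat{\mathcal E})/\mathcal E^2\le C(m^3\rho^{-2}\log^2N+\mathcal E)/\mathcal E^2\le C(\rho^2+1/\mathcal E)\to0 .$$

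*The sign.* By Lemma 2, $ET_3$ has the sign of $\Delta$, and $|ET_3|\ge c|\tau|^3r^{-2}$. Expand the product in $T_3$. By Lemmas 1 and 2, the terms with one, two and three noise factors have variances at most
$$C\tau^4\!\int\mu^4\le C\tau^4r^{-2},\qquad C\tau^2\!\int\mu^2\le C\tau^2r^{-2},\qquad Cm^3\rho^{-2}.$$
The middle bound uses Schur's test for the kernel $R_lR_{l'}$. Consequently
$$\frac{\operatorname{Var}T_3}{(ET_3)^2}\le C\Big(\frac1{\mathcal E}+\frac1{\mathcal E^2r^2}+\frac{m^3}{\mathcal E^3r^2\rho^2}\Big)\le\frac{C\rho^2}{\mathcal Er^2}\to0 .\qquad∎$$

*Proof of Theorem 1.* Under (3) we have $\delta\to0$ and $(\rho/r)^2\le Ch^{-\kappa}$. Also $m^{3/2}\rho^{-2}\asymp h^{-\kappa}$. For $\gamma<4/3$, this last relation is the identity $\kappa(8-3\gamma)/4=2/\gamma$. Both conditions of Proposition 1 therefore hold when $\mathcal E\ge Ch^{-\kappa}\log N$. The claim about Err follows because $\|\theta_g\|_\circ\ge c$. All bounds are uniform over the model. ∎

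### B. The lower bound

Take $\mu_0=0$, $\beta_2=\dots=\beta_p=0$ and $\mathcal E=nNh\Delta_0^2$. We construct a random surface $g$ for which the laws of the data under $\Delta=\Delta_0$ and $\Delta=-\Delta_0$ merge in total variation. The symbols $\varepsilon$, $r$ and $\rho$ are chosen afresh in this part.

#### B.1 A random surface

Randomizing at every scale follows the idea of the unpredictable paths in Arias-Castro et al. (2008).

Take a smooth $\varphi$ supported in $(-1,1)^2$ and equal to one on $[-2/3,2/3]^2$. Put
$$\Theta(u)=\sum_{z\in\mathbb Z^2}\varphi(u-z)\{\zeta_z+\zeta'_z\cdot(u-z)\},$$
where all coefficients are independent, $\zeta_z$ is uniform on $[0,2\pi]$, and $\zeta'_z$ is uniform on $[-1,1]^2$. Near any $u$, some bump equals one. Hence $\Theta(u)$ is uniform modulo $2\pi$, and this angle is independent of $\nabla\Theta(u)$, which has a bounded density.

Let $X=\sum_{l=1}^8\cos\Theta_l$, with independent copies $\Theta_l$. This field has three properties.

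(a) It is bounded, together with its first two derivatives. Its restrictions to sets at sup-distance at least 2 are independent.

(b) The law of $X(u)$ does not depend on $u$. It has a $C^1$ density, because the characteristic function of the cosine of a uniform angle is $O(|\xi|^{-1/2})$.

(c) The vector $(X(u),\nabla X(u))$ has a density bounded uniformly in $u$. Indeed, given the eight angles, $\nabla X(u)$ has density at most $C/\max_{l\le3}\sin^2\Theta_l(u)$. This bound is integrable over the first three angles, and the sum of the other five cosines has a bounded density.

Let $r=(h/\varepsilon)^{1/\gamma}$. Let $J$ be the largest integer with $\rho:=2^Jr\le h^{1/\gamma-\kappa/2}$. Then $\rho\le1$ and $4^J\asymp h^{-\kappa}$. For $0\le j\le J$, set
$$r_j=2^{-j}\rho,\qquad a_j=\varepsilon r_j^\gamma2^{-e_j},\qquad e_j=\begin{cases}\min(j,J-j)/4,&\gamma=1,\\0,&1<\gamma<2,\\(J-j)/4,&\gamma=2.\end{cases}$$
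With independent copies $X_j$ of $X$, called *levels*, define
$$g_j(u)=\tfrac12+\sum_{i\le j}a_iX_i(u/r_i),\qquad g=g_J .$$
The $a_j$ decrease geometrically to $a_J=h$, and the $a_j/r_j^2$ increase geometrically. Thus $|\nabla g_j|\le C\varepsilon$, and the second derivatives of $g_j$ are $O(a_j/r_j^2)$. For $\gamma>1$,
$$|\nabla g(u)-\nabla g(u')|\le C\sum_j\frac{a_j}{r_j}\min\Big(1,\frac{|u-u'|}{r_j}\Big)\le C\varepsilon|u-u'|^{\gamma-1}.$$
Also $|g-1/2|\le C\varepsilon$. For small $\varepsilon$, the restriction of $g$ to $[0,1]^2$ therefore always lies in $\mathcal G_\gamma$.

#### B.2 Reduction to white noise

Let $\mathcal A$ be vertical convolution with $h^{-1}K_0(\cdot/h)$. With $\nabla_u^2$ the horizontal Laplacian, put
$$\mathcal L=I-\mathcal A-h^2\nabla_u^2\mathcal A .$$
At frequency $\omega=(\omega',\xi)$, the operator $\mathcal L+h^2$ has symbol
$$\sigma(\omega)=1-\hat K_0(h\xi)+h^2|\omega'|^2\hat K_0(h\xi)+h^2\ge c\min\{1,h^2(1+|\omega|^2)\}.$$
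Since $\nu\ge1/2$, it follows that $\sigma^{-2}\le C\{1+N(1+|\omega|^2)^{-\nu-3/2}\}$.

Take a smooth compactly supported $\chi(u,t)=\chi_1(u)\chi_2(t)$, with $0\le\chi_1,\chi_2\le1$, that equals one on $\mathcal D$. Let $W$ be white noise on $\mathbb R^3$, and consider
$$Y=\pm\Gamma(\mathcal L+h^2)(\chi\theta_g)+W,\qquad \Gamma^2=CnN\Delta_0^2 .$$
The voxel averages of $\Delta_0\Gamma^{-1}(\mathcal L+h^2)^{-1}Y$ have mean $\pm\Delta_0\Pi\theta_g$. For large $C$, (C1)–(C3) show that their covariance is dominated by that of the sufficient statistic $\sum_ix_{i1}y_i/\sum_ix_{i1}^2$. Adding independent Gaussian noise therefore simulates that statistic from $Y$.

Put $f_g=\Gamma\mathcal L\theta_g$. The function $(\mathcal L+h^2)(\chi\theta_g)-\chi_1\mathcal L\theta_g$ has bounded support. It is $O(h)$ within distance $h$ of the surface and $O(h^2)$ elsewhere. Replacing the mean of $Y$ by $\pm\chi_1f_g$ thus changes its law by $O\{(\mathcal Eh^2)^{1/2}\}=o(1)$ in total variation.

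Finally, take smooth functions $\psi_B$, $B\in\mathbb Z^2$, supported in $\rho(B+[-1,1]^2)$, with $\sum_B\psi_B^2=1$ and $|\nabla\psi_B|\le C/\rho$. It suffices to study
$$Y_B=\pm f_B+W_B,\qquad f_B=\psi_B\chi_1f_g, \tag{5}$$
with independent white noises $W_B$, because $\sum_B\psi_BY_B$ has the law of $\pm\chi_1f_g+W$.

Only a set $\mathcal B$ of $O(\rho^{-2})$ indices carries signal. Call distinct $B,B'$ *adjacent* if $|B-B'|_\infty\le4$. The function $f_g(u,\cdot)$ depends only on $g$ near $u$. By (a), the signals on two disjoint, nonadjacent sets of indices are independent.

Let $P_\pm$ be the laws of $(Y_B)_{B\in\mathcal B}$, averaged over $g$. For an independent copy $g'$ of $g$ and $S\subset\mathcal B$, define the overlap
$$F_S=\int\psi_S(u)f_gf_{g'}\,du\,dt,\qquad \psi_S=\chi_1^2\sum_{B\in S}\psi_B^2 .$$

#### B.3 The overlap is nearly symmetric

Put $v_j=\mathcal E^2h^3r_j^4a_j^{-3}$ and $V=\sum_{j=0}^Jv_j$.

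**Lemma 3.** *There is $c>0$ such that, for $x>0$ with $x^2V\le c$ and every nonempty $S\subset\mathcal B$,*
$$Ee^{xF_S}\le4^{|S|},\qquad E\sinh(xF_S)\le Cx\,\mathcal Er^2\,4^{|S|}.$$

*Proof.* The overlap is proportional to $\mathcal E$, so we may take $x=1$. Note that $\mathcal Er^2=v_J^{1/2}$ is then small.

*Step 1: a martingale decomposition.* Let $\mathcal F_j$ be generated by levels $0,\dots,j$ of both surfaces, with $\mathcal F_{-1}$ trivial. By (b), $E(\theta_g\mid\mathcal F_j)=\Psi_j\{t-g_j(u)\}$ for a distribution function $\Psi_j$ that does not depend on $u$. Hence
$$f_j:=E(f_g\mid\mathcal F_j)=\Gamma\big[\Psi_j-\mathcal A\Psi_j-h^2|\nabla g_j|^2(\mathcal A\Psi_j)''+h^2(\nabla_u^2g_j)(\mathcal A\Psi_j)'\big](t-g_j).$$

For $j<J$, property (b) gives $|\Psi_j'|\le C/a_j$ and $|\Psi_j''|\le C/a_j^2$. For $j=J$ we have $a_J=h$. In both cases, $\Psi_j-\mathcal A\Psi_j$ and $h^2(\mathcal A\Psi_j)''$ are $O(h^2/a_j^2)$, and both integrate to zero. The last term in the bracket is $O(h^2/r_j^2)$. All three vanish for $|t-g_j|>Ca_j$.

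Let $\chi_{jz}$, $z\in\mathbb Z^2$, be a smooth partition of unity subordinate to the *boxes* $r_j(z+[-1,1]^2)$, with gradients $O(1/r_j)$. Define
$$I_{jz}=\int\psi_S\chi_{jz}f_jf'_j,\qquad U_{jz}=I_{jz}-E(I_{jz}\mid\mathcal F_{j-1}),$$
where $f_j'$ is formed from $g'$. Then $F_S-EF_S=\sum_{j,z}U_{jz}$, and
$$|I_{jz}|\le Cb_j,\qquad b_j:=\mathcal E(h/a_j)^3r_j^2\le\mathcal Er^2\,2^{-(J-j)/4}. \tag{6}$$
In particular, $|EF_S|=|\sum_zEI_{0z}|\le C\mathcal Er^2|S|$.

*Step 2: only near-tangencies contribute.* Let $G=g_j-g'_j$. At the center of the box, put $y=G/a_j$ and $s=r_j\nabla G/a_j$. We claim that
$$|I_{jz}|\le Cb_j(1+|s|)^{-2}\,\mathbf 1\{|y|\le C(1+|s|)\}. \tag{7}$$
The indicator follows from the supports of $f_j$ and $f_j'$. In view of (6), it remains to treat large $|s|$.

Freeze $|\nabla g_j|^2$ at the center of the box. Then $f_j$ equals a function of $t-g_j(u)$ with integral zero, up to an error $O\{\Gamma(h/a_j)^2a_j/r_j\}$. The same holds for $f_j'$. Therefore
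$$\int f_jf'_j\,dt=H'(G)+O(b_ja_j/r_j^3)\,\mathbf 1\{|G|\le Ca_j\},$$
where $H$ is a $C^1$ function supported in $[-Ca_j,Ca_j]$ with $|H|\le Cb_ja_j/r_j^2$.

Let $\partial$ denote differentiation in the direction of $s$. For large $|s|$, we have $\partial G\ge|s|a_j/(2r_j)$ throughout the box. The set $\{|G|\le Ca_j\}$ thus has area at most $Cr_j^2/|s|$ there.

Since $\nabla G$ is bounded, $a_j/r_j\le C/|s|$, and the error term obeys (7). Integration by parts turns the main term into $-\int H(G)\,\partial(\psi_S\chi_{jz}/\partial G)\,du$. The derivative here is $O\{1/(|s|a_j)\}$, so the main term also obeys (7).

By (c), for $i\le j$ the conditional density of $(y,s)$ given $\mathcal F_{i-1}$ is at most $C(a_j/a_i)^3(r_i/r_j)^2$. As $\int_{\mathbb R^2}(1+|s|)^{-3}ds<\infty$, (7) yields
$$E(U_{jz}^2\mid\mathcal F_{i-1})\le Cb_j^2(a_j/a_i)^3(r_i/r_j)^2=Cv_i(h/a_j)^3(r_j/r_i)^2. \tag{8}$$

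*Step 3: the sum of squares.* Let $\Sigma=\sum_{j,z}U_{jz}^2$. We show, in the manner of Khas'minskii (1959), that for any fixed $x_0>0$ and sufficiently small $V$,
$$Ee^{x_0\Sigma}\le e^{2x_0E\Sigma}\le e^{Cx_0V|S|}. \tag{9}$$
The second inequality follows from (8) with $i=0$.

For the first, put $R_i=E(\sum_{j>i}\sum_zU_{jz}^2\mid\mathcal F_i)$ and $\Sigma_i=\sum_zU_{iz}^2+R_i$. Then $E(\Sigma_i\mid\mathcal F_{i-1})=R_{i-1}$. Group the terms of $\Sigma_i$ by the lattice square of side $r_i$ that contains the center of their box. By (6) and (8), each group sum lies in $[0,Cv_i]$. Given $\mathcal F_{i-1}$, the groups split into 36 classes, each consisting of independent variables.

Hölder's inequality and the bound $e^w\le1+w+w^2$ on $[0,1]$ now give
$$E(e^{x\Sigma_i}\mid\mathcal F_{i-1})\le\exp\{x(1+Cxv_i)R_{i-1}\},\qquad 0\le x\le2x_0 .$$
Apply this for $i=J,J-1,\dots,0$. The product of the factors $1+2Cx_0v_i$ is at most 2 when $V$ is small, which proves (9).

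*Step 4: odd moments have an unpaired factor.* Write $\bar F=F_S-EF_S$, and expand $E\bar F^k$ into expected products of $k$ variables $U_{jz}$.

Say that a factor at level $j$ *points to* another factor if the latter has level at least $j$ and center within sup-distance $5r_j$. Suppose that some factor points to no other. Then the level-$j$ coefficients on which it depends enter no other factor, and integrating them out gives zero.

In every remaining product, choose one arrow from each factor. Each component of the resulting directed graph contains a cycle of length at least two, and all factors on the cycle have the same level. Call two consecutive factors of the cycle a *root pair*, and delete their outgoing arrows. Every other factor of the component then leads to the root pair.

Suppose that there are $a$ root pairs and $l=k-2a$ other factors. There are at most $k!\,k^l/(2^aa!\,l!)$ such patterns. For a fixed pattern, sum the absolute value of the product over the boxes, starting from the leaves. Given the box to which it points, a factor has boundedly many possible boxes at each level. By (6), it contributes at most $b:=C\mathcal Er^2$. Each root pair contributes at most $C\Sigma$. Using $k^l/l!\le e^k$, we obtain
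$$\frac{|E\bar F^k|}{k!}\le\sum_{2a+l=k}\frac{E(C\Sigma)^a}{a!}\,(eb)^l .$$

If $k$ is odd, then $l\ge1$. For $eb\le1/2$, summing over $k$ therefore gives
$$Ee^{\pm\bar F}\le2Ee^{C\Sigma},\qquad |E\sinh\bar F|\le2eb\,Ee^{C\Sigma}.$$
The lemma follows from (9), the bound $|EF_S|\le C\mathcal Er^2|S|$, and the addition formula for $\sinh$. ∎

#### B.4 From local to global indistinguishability

For $\gamma<4/3$, the size of $\mathcal B$ is a positive power of $N$, so Lemma 3 is useless at $S=\mathcal B$. The next lemma replaces the factor $4^{|\mathcal B|}$ by $|\mathcal B|$. Steps 1 and 2 of its proof are standard polymer arguments (Kotecký and Preiss, 1986; Dobrushin, 1996).

**Lemma 4.** *Let $\mathcal B$ be a graph with at most $N$ vertices and degrees at most $d$. Let $(f_B)_{B\in\mathcal B}$ be bounded random elements of $L^2$ that are independent on disjoint, nonadjacent sets of vertices. Let $P_\pm$ be the law of $(\pm f_B+W_B)_B$, and put $F_S=\sum_{B\in S}\langle f_B,f'_B\rangle$ for an independent copy $f'$. There is $C_0=C_0(d)$ such that, if*
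$$E\exp(C_0F_S\log N)\le4^{|S|},\qquad E\sinh(C_0F_S)\le b\,4^{|S|}\qquad\text{for all }S\subset\mathcal B,$$
*then*
$$\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2\le8b|\mathcal B|+C(d)/N .$$

*Proof.* Norms are taken under the pure noise law $P_0$. Let $\ell^\pm_B$ be the likelihood ratio of $Y_B$ given $f$. Define
$$L^\pm_S=E_f\prod_{B\in S}\ell^\pm_B,\qquad w^\pm_T=E_f\prod_{B\in T}(\ell^\pm_B-1).$$
Then $L^\pm_S$ is the density of $(Y_B)_{B\in S}$ under $P_\pm$, and $L^\pm_S=\sum_{T\subset S}w^\pm_T$. Moreover, $w_T^\pm$ factors over the connected components of $T$.

Hence $L^\pm_S=\Xi_S(w^\pm)$. Here the polynomial $\Xi_S(w)$ is the sum of $\prod_iw_{T_i}$ over all families of disjoint, pairwise nonadjacent connected sets $T_i\subset S$. We use the standard fact that at most $(ed)^k$ connected sets of size $k$ contain a given vertex.

*Step 1: absence of zeros.* There is $\varepsilon_0(d)>0$ such that, for complex $w$ with $|w_T|\le\varepsilon_0^{|T|}$,
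$$|\Xi_S/\Xi_{S\setminus B}-1|\le1/2\qquad\text{for all }B\in S .$$
To see this, let $\bar T$ denote $T$ together with its neighbors, and write
$$\Xi_S=\Xi_{S\setminus B}+\sum_{B\in T\subset S}w_T\,\Xi_{S\setminus\bar T},$$
where $T$ is connected. By induction on $|S|$, we have $|\Xi_{S\setminus\bar T}/\Xi_{S\setminus B}|\le2^{(d+1)|T|}$. It therefore suffices that $\sum_{k\ge1}(ed\,2^{d+1}\varepsilon_0)^k\le1/2$. In particular, $\log\Xi_S$ is analytic on this polydisc, and $|\log\Xi_S|\le|S|$.

*Step 2: a local expansion.* Put $\Phi_S=\sum_{S'\subset S}(-1)^{|S\setminus S'|}\log\Xi_{S'}$. Then $\log\Xi_{\mathcal B}=\sum_S\Phi_S$ and $|\Phi_S|\le4^{|S|}$. Since $\log\Xi$ is additive over nonadjacent sets, $\Phi_S=0$ unless $S$ is nonempty and connected.

Let $\vartheta=1/(32ed)$ and $\varepsilon_1=\vartheta\varepsilon_0$, and suppose that $|w_T|\le\varepsilon_1^{|T|}$ for all $T$. Replace each $w_T$ by $w_T\prod_{B\in T}z_B$. Then $\Phi_S$ is analytic for $|z_B|\le1/\vartheta$, and it vanishes if $z_B=0$ for some $B\in S$. Schwarz's lemma in each variable gives $|\Phi_S(w)|\le(4\vartheta)^{|S|}$. By Cauchy's estimate,
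$$|\partial\Phi_S/\partial w_T|\le2(4\vartheta)^{|S|}\varepsilon_1^{-|T|}\qquad\text{whenever }|w_{T'}|\le\tfrac12\varepsilon_1^{|T'|}\text{ for all }T'. \tag{10}$$

*Step 3: the random weights are small.* The component of $L^+_S$ in the $k$th Wiener chaos has squared norm $EF_S^k/k!$. In particular, all moments of $F_S$ are nonnegative. The corresponding component of $L_S^-$ differs by the factor $(-1)^k$. Therefore
$$\|L^+_S-L^-_S\|_2^2=4E\sinh F_S\le4b\,4^{|S|}. \tag{11}$$

The variable $w_T^\pm$ is obtained from $L_T^\pm$ by centering in each $Y_B$, $B\in T$. This orthogonal projection preserves each chaos and removes those of order below $|T|$.

We use the hypercontractive inequality of Nelson (1973): if $Z$ has chaos components $Z_k$, then $\|Z\|_q^2\le\sum_k(q-1)^k\|Z_k\|_2^2$ for $q\ge2$. Take $q=3\log N$, $\varepsilon_2=\varepsilon_1/(4e^2)$ and $C_0=3/\varepsilon_2^2$. The hypotheses give
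$$\|w^\pm_T\|_q^2\le\varepsilon_2^{2|T|}E\exp(qF_T/\varepsilon_2^2)\le(2\varepsilon_2)^{2|T|}$$
and
$$\|w^+_T-w^-_T\|_2^2\le4\varepsilon_2^{2|T|}E\sinh(F_T/\varepsilon_2^2)\le4b\,\varepsilon_1^{2|T|}. \tag{12}$$

Let $\Omega$ be the event that $|w^\pm_T|\le\frac12\varepsilon_1^{|T|}$ for both signs and all connected $T$. By Markov's inequality, one such bound fails with $P_0$-probability at most $e^{-2q|T|}$. That failure depends only on $(Y_B)_{B\in T}$, and $\|L_T^\pm\|_2\le2^{|T|}$. By the Cauchy–Schwarz inequality, its probability under $P_+$ or $P_-$ is at most $(2N^{-3})^{|T|}$. Summing over $T$ gives $P_\pm(\Omega^c)\le CN^{-2}$.

*Step 4: conclusion.* Let $\tilde w_T^\pm$ be $w_T^\pm$ clipped to absolute value at most $\frac12\varepsilon_1^{|T|}$. Put
$$R=\sum_S\{\Phi_S(\tilde w^+)-\Phi_S(\tilde w^-)\}.$$
Then $|R|\le2|\mathcal B|$, and $R=\log(dP_+/dP_-)$ on $\Omega$.

The term of $R$ indexed by $S$ depends only on $(Y_B)_{B\in S}$. By (10) and (12), its $L^2$ norm is at most $4\sqrt b\,(8\vartheta)^{|S|}$. Its expectations under $P_\pm$ involve only the local densities $L_S^\pm$, so (11) gives
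$$E_+R-E_-R\le\sum_{S\text{ connected}}8b\,(16\vartheta)^{|S|}\le8b|\mathcal B| .$$
Finally, use $(\sqrt x-\sqrt y)^2\le(x-y)\log(x/y)$ on $\Omega$. This yields
$$\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2\le E_+R-E_-R+(2|\mathcal B|+1)\{P_+(\Omega^c)+P_-(\Omega^c)\},$$
which proves the lemma. ∎

*Proof of Theorem 2.* The hypothesis says that $\mathcal Eh^\kappa\le c^2/\log N$. From the definitions,
$$V=\mathcal E^2r^4\sum_{j=0}^J2^{(J-j)(4-3\gamma)+3e_j}.$$

Suppose first that $\gamma<4/3$. The sum is of the order of its term at $j=0$. Since $4/\gamma-\kappa(4-3\gamma)/2=2\kappa$, we get $V\le C(\mathcal Eh^\kappa)^2$. For small $c$, Lemma 3 therefore applies with $x=C_0\log N$ and with $x=C_0$. Lemma 4, applied to (5) with $b=C\mathcal Er^2$, bounds the squared Hellinger distance between $P_+$ and $P_-$ by
$$C\mathcal Er^2\rho^{-2}+C/N\le C\mathcal Eh^\kappa+C/N\to0 .$$

Now suppose that $\gamma\ge4/3$. Then $V\le C(\mathcal Eh^\kappa)^2\log N\to0$, and $|\mathcal B|$ is bounded. The identity in (11) and Lemma 3 give $\|L^+_{\mathcal B}-L^-_{\mathcal B}\|_2^2\le C\mathcal Er^2\to0$.

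In both cases, Section B.2 shows that the two mixture laws of the original data are at total variation distance $o(1)$. This proves the first claim.

For the second claim, note that any two surfaces in the support of the prior satisfy $\|\theta_g+\theta_{g'}\|_\circ\ge1-C\sqrt\varepsilon>1/2$, whereas $\|\theta_g\|_\circ\le1/2$. No estimate can therefore have relative error at most $1/2$ for images of both signs. An estimator with that accuracy determines the sign, and the first claim applies. ∎

*Proof of Theorem 3.* With $\delta\asymp1/\log N$, we have
$$m^{3/2}\rho^{-2}\asymp h^{-3/2}\delta^{3/2-2/\gamma}\le Ch^{-3/2}\sqrt{\log N}.$$
The lower bound on $\Delta_0$ gives $\mathcal E\ge h^{-3/2}\log^2N$. The first part of Proposition 1 thus applies and proves consistency of $\hat g$ and $|\hat\Delta|$. The claim about the sign is Theorem 2. ∎
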